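# How the Constant in a Self-Adaptive Step Size Rule Sets the Accuracy of an Inertial Popov Method for Smooth Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kumam and Muangchoo proposed an inertial Popov-type method whose step size is a quotient of bifunction values, with the number 1 added to the denominator. We ask what this number does, and replace it by a non-increasing positive sequence $\varepsilon_n$. We first consider solvable, $L$-smooth, unconstrained pseudomonotone problems, with damping factor $\mu\le 1/2$, steps at most $1/(12L)$, and all initial points equal to one non-solution. On every such problem the residual stays above a multiple of $\sqrt{\varepsilon_n}$, and its upper limit is at most $\lim\sqrt{\varepsilon_n/(\mu(1-\mu))}$. It therefore tends to zero if and only if $\varepsilon_n\to0$, and the published convergence theorem is false. For $\varepsilon_n=(n+1)^{-p}$ with $0<p\le1$, the best residual has exact order $n^{-p/2}$ on every such problem, and the range of $p$ is sharp. For constrained convex minimization without inertia, $\varepsilon_n\to0$ still gives weak convergence to a solution. With constant positive inertia and $\inf 4^n\varepsilon_n>0$, the method can instead stall at an arbitrarily large residual, even for a linear objective in the plane.

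**Keywords:** equilibrium problem; pseudomonotone bifunction; self-adaptive step size; inertial method; exact convergence rate

## 1. Introduction

Let $C$ be a non-empty closed convex subset of a real Hilbert space $\mathbb H$, and let $f:\mathbb H\times\mathbb H\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1,2] is to

$$\text{find } z\in C\text{ such that } f(z,y)\ge0\text{ for all } y\in C. \tag{1}$$

Write $\operatorname{prox}_g(x)=\arg\min\{g(y)+\frac12\|x-y\|^2:y\in C\}$. Lyashko and Semenov [3] extended Popov's method [4] to (1) by the scheme

$$u_{n+1}=\operatorname{prox}_{\lambda f(v_n,\cdot)}(u_n),\qquad v_{n+1}=\operatorname{prox}_{\lambda f(v_n,\cdot)}(u_{n+1}). \tag{2}$$

Kumam and Muangchoo [5] added inertia, damped the first step by a factor $\mu$, and updated the step size by

$$\lambda_{n+1}=\min\Big\{\sigma,\frac{\mu A_n}{B_n+1}\Big\}, \tag{3}$$

where $A_n$ and $B_n$ are computed from the latest iterates. Their Theorem 1 asserts weak convergence to a solution. Other explicit rules based on bifunction values appear in [6,7]; the rule in [7] keeps the steps above a positive constant.

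The 1 in (3) looks like a guard against division by zero. It is, however, the only term of the quotient that does not shrink when the iterates slow down. This raises a question that, to our knowledge, has not been studied: *where does the method go, and how does the answer depend on this number?*

We replace 1 by $\varepsilon_n$ and put $\tau_n=\sqrt{\varepsilon_n/(\mu(1-\mu))}$. If $r_n$ denotes the residual of $u_n$, then on a smooth unconstrained problem the rule behaves roughly like

$$\frac1{\lambda_{n+1}}\approx\frac{\tau_n^2}{r_n^2}\,\frac1{\lambda_n}+\frac1\mu .$$

Small steps thus grow while $r_n>\tau_n$ and collapse while $r_n<\tau_n$, so $\tau_n$ acts as a target for the residual. Theorems 1 and 2 make this precise under the smoothness and parameter restrictions (S) of Section 3. Known rates for single-call methods, such as [8], are upper bounds, and lower bounds such as [9] concern worst-case problems. Here, for $\varepsilon_n=(n+1)^{-p}$ with $0<p\le1$, matching upper and lower bounds hold on each individual problem. Theorems 3 and 4 treat convex minimization over an arbitrary closed convex set, where the answer depends on the presence of inertia.

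We use the following assumptions.

- $(f_1)$ For $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- $(f_2)$ There are $c_1,c_2>0$ with $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ on $C$ [10].
- $(f_3)$ $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$.
- $(f_4)$ Each $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb H$.
- $(f_5)$ Each $f(x,\cdot)$ has a gradient $G(x,\cdot)$, and $\|G(x,y)-G(x',y')\|\le L\max\{\|x-x'\|,\|y-y'\|\}$ on $\mathbb H$.

Section 2 collects standard facts and Section 3 proves the main theorems. Section 4 treats variational inequalities and convex programs. Section 5 gives examples, including a bilinear game on which the original method circles forever.

## 2. Preliminaries

Let $EP(f,C)$ be the solution set of (1), and $N_C$ the normal cone of $C$. The *residual* of $x\in C$ is

$$r(x)=\operatorname{dist}\big(0,\partial_2f(x,x)+N_C(x)\big).$$

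It vanishes exactly at solutions. If $C=\mathbb H$ and $(f_5)$ holds, then $r(x)=\|F(x)\|$, where $F(x)=G(x,x)$ is $L$-Lipschitz.

**Lemma 1** ([11]). *Let $g$ be convex and continuous. Then $u=\operatorname{prox}_g(x)$ if and only if $x-u\in\partial g(u)+N_C(u)$. In that case $g(y)-g(u)\ge\langle x-u,y-u\rangle$ for all $y\in C$.*

**Lemma 2** ([12]). *Suppose that $\lim\|u_n-z\|$ exists for each $z$ in a non-empty set $S$, and that every weak sequential cluster point of $\{u_n\}$ is in $S$. Then $\{u_n\}$ converges weakly to a point of $S$.*

**Lemma 3** (Kronecker). *If $\sum a_k$ converges and $\varepsilon_k$ is positive and non-increasing with limit $0$, then $\varepsilon_n\sum_{k\le n}a_k/\varepsilon_k\to0$.*

## 3. Main Results

**Algorithm 1.**

**Step 1.** Take $u_{-1}=v_{-1}=u_0=v_0\in C$, a non-increasing sequence $\varepsilon_n>0$, and a non-decreasing sequence $0\le\theta_n\le\theta<\frac13$. Choose $0<\lambda_0\le\sigma$ and

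$$0<\mu<\sigma<\min\Big\{\frac{1-3\theta}{(1-\theta)^2+4c_1(\theta+\theta^2)},\ \frac1{2c_2+4c_1(1+\theta)}\Big\}.$$

**Step 2.** With $\rho_n=u_n+\theta_n(u_n-u_{n-1})$, compute $u_{n+1}=\operatorname{prox}_{\mu\lambda_nf(v_n,\cdot)}(\rho_n)$.

**Step 3.** Put $A_n=f(v_n,u_{n+1})$ and

$$B_n=f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)-c_1\|v_{n-1}-v_n\|^2-c_2\|u_{n+1}-v_n\|^2.$$

If $\mu A_n/(B_n+\varepsilon_n)$ is defined and positive, let $\lambda_{n+1}$ be the minimum of this number and $\sigma$. Otherwise let $\lambda_{n+1}=\lambda_0$.

**Step 4.** Compute $v_{n+1}=\operatorname{prox}_{\lambda_{n+1}f(v_n,\cdot)}(\rho_{n+1})$, increase $n$, and return to Step 2.

**Remark 1.** For $\varepsilon_n=1$ this is the method of [5], initialized with equal points as in its experiments. We omit its stopping test, which can be met only at a solution. Step 1 implies $\sigma<1$ and $\sigma(4c_1+2c_2)<1$. We always have $0<\lambda_n\le\sigma$, and $(f_2)$ gives $B_n\le A_n$.

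Throughout this section we assume:

**(S)** $C=\mathbb H$; conditions $(f_1)$, $(f_2)$, $(f_4)$, $(f_5)$ hold; $EP(f,C)\ne\emptyset$; $u_0\notin EP(f,C)$; $\mu\le\frac12$; and $\sigma L\le\frac1{12}$.

Let $\varepsilon_\infty$ and $\tau_\infty$ be the limits of $\varepsilon_n$ and $\tau_n$, and set

$$w_n=u_n-u_{n-1},\quad r_n=r(u_n),\quad R_n=\frac{r_n^2}{\tau_n^2},\quad \omega_n=\frac{\|w_n\|}{r_n},\quad \ell_n=\max\{\omega_n,\lambda_{n-1},\lambda_n\}.$$

The first lemma shows that neighbouring gradients stay close relative to their size. An induction of this kind, for operators and without inertia, is in [8, Theorem 4.3].

**Lemma 4.** *For every $n\ge1$:*

(a) *$r_n>0$, $\omega_n\le\sigma$ and $\|v_{n-1}-u_n\|\le2\lambda_{n-1}r_n$;*

(b) *$\|v_n-u_n\|$ and $\|w_{n+1}\|$ are at most $2\ell_nr_n$, $\ \frac{11}{12}\le\frac{r_{n+1}}{r_n}\le\frac{12}{11}$, and $\omega_{n+1}\le\frac1{11}(12\theta_n\omega_n+7\lambda_n)$;*

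(c) *$A_n=(1+\alpha_n)(1-\mu)\lambda_nr_n^2$ with $|\alpha_n|\le9L\ell_n\le\frac34$, and $|B_n|\le4\ell_nr_n^2$.*

*This holds for arbitrary steps in $(0,\sigma]$, and without $(f_1)$ or $(f_2)$.*

**Proof.** Since $w_1=-\mu\lambda_0G(u_0,u_1)$, we have $\|w_1\|\le\frac12\lambda_0(r_0+L\|w_1\|)$. Hence $\|w_1\|\le\frac{12}{23}\lambda_0r_0$ and $r_1\ge\frac{22}{23}r_0$. Thus $\omega_1\le\lambda_0$, and (a) holds for $n=1$.

Assume (a) for $n$. With $g_n=G(v_{n-1},v_n)$ and $h_n=G(v_n,u_{n+1})$, Lemma 1 gives

$$v_n-u_n=\theta_nw_n-\lambda_ng_n,\qquad w_{n+1}=\theta_nw_n-\mu\lambda_nh_n. \tag{4}$$

Let $d$ be the largest distance from $u_n$ to $v_{n-1}$, $v_n$ and $u_{n+1}$. Then $\|g_n\|,\|h_n\|\le r_n+Ld$. By (a) and (4),

$$d\le\max\big\{2\ell_nr_n,\ \tfrac43\ell_nr_n+\tfrac1{12}d\big\},$$

so $d\le2\ell_nr_n$. Put $\delta=2L\ell_n\le\frac16$. For $x,y$ in the closed ball of radius $d$ about $u_n$, we have

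$$\|G(x,y)-F(u_n)\|\le\delta r_n. \tag{5}$$

Consequently $\|w_{n+1}\|\le(\theta_n\omega_n+\frac7{12}\lambda_n)r_n\le\frac{11}{12}\sigma r_n$, and $|r_{n+1}-r_n|\le\frac{11}{144}r_n$. This proves (b) and $\omega_{n+1}\le\sigma$. Next, (4) and (5) give

$$u_{n+1}-v_n=\lambda_n(g_n-\mu h_n)=(1-\mu)\lambda_n\big(F(u_n)+\xi\big),\qquad\|\xi\|\le3\delta r_n.$$

So $\|u_{n+1}-v_n\|\le\frac32\lambda_nr_n\le2\lambda_nr_{n+1}$, which completes (a) for $n+1$.

For $x\in\{v_{n-1},v_n\}$, integration along the segment and (5) yield

$$f(x,u_{n+1})-f(x,v_n)=\langle F(u_n)+\zeta,\,u_{n+1}-v_n\rangle,\qquad\|\zeta\|\le\delta r_n.$$

This equals $(1+\alpha)(1-\mu)\lambda_nr_n^2$ with $|\alpha|\le4\delta+3\delta^2\le\frac92\delta$. The choice $x=v_n$ gives the formula for $A_n$. The choice $x=v_{n-1}$ shows that the difference of $f$-values in $B_n$ lies in $[0,\frac74\ell_nr_n^2]$. The two terms subtracted from it total at most $(16c_1+\frac94c_2)\ell_n^2r_n^2\le4\ell_nr_n^2$. ∎

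Summing $\omega_{k+1}\le\frac1{11}(4\omega_k+7\lambda_k)$ gives, for $1\le m\le n$,

$$\sum_{k=m}^n\omega_k\le\frac{11}7\omega_m+\sum_{k=m}^{n-1}\lambda_k. \tag{6}$$

Also $|r_{k-1}/r_k-1|\le L\omega_k\le\frac1{12}$, so $|\log(r_k/r_{k-1})|\le\frac{12}{11}L\omega_k$. Therefore

$$\Big|\log\frac{r_n}{r_{m-1}}\Big|\le\frac{12}7L\omega_m+\frac{12}{11}L\sum_{k=m}^{n-1}\lambda_k. \tag{7}$$

**Lemma 5.** *Let $\kappa=\min\{\lambda_0,\mu\}$. For $n\ge1$,*

$$\frac{\lambda_n}{\lambda_{n+1}}\le\frac1{(1+\alpha_n)R_n}+\frac{\lambda_n}\kappa. \tag{8}$$

*Moreover $|B_n|/\varepsilon_n\le8\ell_nR_n/\mu$, and whenever $|B_n|<\varepsilon_n$,*

$$\frac{\lambda_{n+1}}{\lambda_n}\le\frac{(1+\alpha_n)R_n}{1-|B_n|/\varepsilon_n}. \tag{9}$$

**Proof.** By Lemma 4, $\mu A_n/\varepsilon_n=(1+\alpha_n)R_n\lambda_n>0$. If $\lambda_{n+1}\in\{\lambda_0,\sigma\}$, then (8) is clear. Otherwise $B_n\le A_n$ gives

$$\frac1{\lambda_{n+1}}=\frac{\varepsilon_n+B_n}{\mu A_n}\le\frac{\varepsilon_n}{\mu A_n}+\frac1\mu,$$

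and (8) follows. The bound on $|B_n|/\varepsilon_n$ comes from Lemma 4(c). If $|B_n|<\varepsilon_n$, the quotient in Step 3 is positive and bounds $\lambda_{n+1}$ from above, which gives (9). ∎

The next proof uses the energy of Alvarez and Attouch [13].

**Lemma 6.** *For $z\in EP(f,C)$, the limit of $\|u_n-z\|$ exists, and $\|u_n-z\|\le\sqrt6\,\|u_k-z\|$ for $1\le k\le n$. Furthermore $\sum\|w_n\|^2<\infty$, $\sum\lambda_n^2r_n^2<\infty$ and $\ell_nr_n\to0$.*

**Proof.** For $n\ge1$ we have $f(v_n,z)\le0<A_n$. Lemma 1 therefore gives

$$\|u_{n+1}-z\|^2\le\|\rho_n-z\|^2-\|u_{n+1}-\rho_n\|^2. \tag{10}$$

With $\Delta_n=\|u_n-z\|^2$, we have

$$\|\rho_n-z\|^2=(1+\theta_n)\Delta_n-\theta_n\Delta_{n-1}+\theta_n(1+\theta_n)\|w_n\|^2,$$

$$\|u_{n+1}-\rho_n\|^2\ge(1-\theta_n)\|w_{n+1}\|^2-\theta_n(1-\theta_n)\|w_n\|^2.$$

Since $\theta_n$ is non-decreasing, $E_n=\Delta_n-\theta_n\Delta_{n-1}+2\theta_n\|w_n\|^2$ satisfies

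$$E_{n+1}\le E_n-(1-3\theta)\|w_{n+1}\|^2.$$

The bounds $\Delta_{n-1}\le2\Delta_n+2\|w_n\|^2$ and $\|w_n\|\le\sigma L\sqrt{\Delta_n}$ give $\frac13\Delta_n\le E_n\le2\Delta_n$. Hence $\Delta_n\le6\Delta_k$ and $\sum\|w_n\|^2<\infty$. It follows that $E_n-(1-\theta_n)\Delta_n\to0$, so $\Delta_n$ converges.

Finally, (4) and (5) give $\frac56\mu\lambda_nr_n\le\|w_n\|+\|w_{n+1}\|$. The last two claims follow from this and $r_n\le\frac{12}{11}r_{n-1}$. ∎

**Theorem 1.** *Assume* (S). *Then:*

(i) *$r_n\ge\frac14\min\{r_0,\sqrt{\varepsilon_n/\sigma}\}$ for every $n$.*

(ii) *$\limsup r_n\le\tau_\infty$.*

(iii) *$r_n\to0$ if and only if $\varepsilon_n\to0$. In that case, if $(f_3)$ holds, $\{u_n\}$ converges weakly to a solution.*

(iv) *If $\varepsilon_\infty>0$, then $\lambda_n\to0$ and no norm cluster point of $\{u_n\}$ is a solution. Either $r_n\to\tau_\infty$, or $\{u_n\}$ converges in norm, at a geometric rate, to a point $\bar u$ with $0<r(\bar u)<\tau_\infty$.*

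**Proof.** (i) Call $k\ge1$ *low* if $8\sigma r_k^2\le\varepsilon_k$. For such $k$ we have $|B_k|\le\varepsilon_k/2$ and $R_k\le\frac18$, so (9) gives $\lambda_{k+1}\le\lambda_k/2$.

Only low $n$ need to be considered. Let $m\ge1$ be the smallest index such that $m,\dots,n$ are all low. Then $\sum_{k=m}^{n-1}\lambda_k\le2\sigma$, and (7) gives

$$\Big|\log\frac{r_n}{r_{m-1}}\Big|\le\frac17+\frac2{11}<\frac12\log2.$$

Thus $r_n\ge r_{m-1}/\sqrt2$. Either $m=1$, or $r_{m-1}^2>\varepsilon_{m-1}/(8\sigma)\ge\varepsilon_n/(8\sigma)$. This proves (i).

(ii) Fix $a>\tau_\infty$ and call $n$ *high* if $r_n\ge a$. We may assume that infinitely many indices are high. Along them $\ell_n\to0$ by Lemma 6, and so $\alpha_n\to0$. By (8) there is $q<1$ such that $\lambda_n\le q\lambda_{n+1}$ for all large high $n$. As $\lambda_n\le\sigma$, infinitely many indices are not high.

For large high $n$, let $m$ be the first index of the block of consecutive high indices containing $n$. Then $m\to\infty$ with $n$, and

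$$r_{m-1}<a,\qquad\omega_m\to0,\qquad\sum_{k=m}^{n-1}\lambda_k\le\frac{\lambda_n}{1-q}\to0.$$

By (7), $r_n\le a(1+o(1))$. Letting $a\downarrow\tau_\infty$ proves (ii).

(iii) The equivalence follows from (i) and (ii). If $r_n\to0$, then $f(u_n,y)\ge\langle F(u_n),y-u_n\rangle\to0$ for each $y$. By $(f_3)$, every weak cluster point is a solution. Now apply Lemmas 2 and 6.

(iv) By (i), $\inf r_n>0$, so no norm cluster point is a solution. Lemma 6 gives $\ell_n\to0$, and hence $\lambda_n$, $\alpha_n$ and $B_n$ tend to $0$.

Suppose that $r_n\not\to\tau_\infty$. By (ii) there are $0<a<b<\tau_\infty$ with $r_n\le a$ infinitely often. By (9) there is $q<1$ such that, for large $k$, $r_k\le b$ implies $\lambda_{k+1}\le q\lambda_k$. Choose a large $m$ with $r_{m-1}\le a$ and

$$\frac{12}7L\omega_m+\frac{12L\lambda_m}{11(1-q)}\le\log\frac ba.$$

Induction with (7) gives $r_n\le b$ for all $n\ge m$. Hence $\lambda_n$ decays geometrically. By Lemma 4(b), so do $\omega_n$ and $\|w_n\|$. ∎

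The next theorem shows that $\varepsilon_n$ also determines the rate.

**Theorem 2.** *Assume* (S), *$\varepsilon_n\to0$ and $\inf_{n\ge1}n\varepsilon_n>0$. Then:*

(i) *$\limsup_n\big(\prod_{k=1}^nr_k/\tau_k\big)^{1/n}\le1\le\limsup_nr_n/\tau_n$. In particular, if $r_n/\tau_n$ has a limit, that limit is $1$.*

(ii) *If $\varepsilon_n=\varepsilon(n+1)^{-p}$ with $\varepsilon>0$ and $0<p\le1$, then for large $n$*

$$\frac14\sqrt{\frac{\varepsilon_n}\sigma}\ \le\ \min_{1\le k\le n}r_k\ \le\ \big(e^{p/2}+o(1)\big)\sqrt{\frac{\varepsilon_n}{\mu(1-\mu)}}.$$

(iii) *If, in addition, $\operatorname{dist}(x,EP(f,C))\le Kr(x)$ for some $K$ and all $x$, then both $r_n$ and $\operatorname{dist}(u_n,EP(f,C))$ have exact order $n^{-p/2}$.*

**Proof.** (i) By Lemmas 4 and 6, $\sum(\lambda_k^2+\lambda_{k+1}^2)r_k^2<\infty$. Lemma 3 and $1/\varepsilon_n=O(n)$ give

$$\sum_{k=1}^n(\lambda_k^2+\lambda_{k+1}^2)R_k=o(n). \tag{11}$$

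Theorem 1(i) shows that $\inf R_k>0$. The Cauchy–Schwarz inequality and (6) then yield

$$\sum_{k=1}^n(\ell_k+\lambda_{k+1})=o(n). \tag{12}$$

Put $X_k=\log(R_k\lambda_k/\lambda_{k+1})$. If $\lambda_{k+1}\le\kappa/2$, then (8) gives

$$X_k\le-\log(1+\alpha_k)-\log\Big(1-\frac{\lambda_{k+1}}\kappa\Big)\le36L\ell_k+\frac{2\lambda_{k+1}}\kappa.$$

If $\lambda_{k+1}>\kappa/2$, then

$$X_k\le\frac{R_k\lambda_k}{\lambda_{k+1}}\le\frac{8\sigma}{\kappa^3}\lambda_{k+1}^2R_k.$$

Summing, and using (11) and (12), we obtain

$$\sum_{k=1}^n\log R_k\le\log\frac{\lambda_{n+1}}{\lambda_1}+o(n)\le\log\frac\sigma{\lambda_1}+o(n).$$

This is the first inequality.

For the second, suppose that $R_n\le b<1$ for all large $n$. By Lemma 5 there are $\eta>0$ and $q<1$ such that, for large $n$, $\ell_n\le\eta$ implies $\lambda_{n+1}\le q\lambda_n$. By Lemma 4(b) it then also implies $\ell_{n+1}\le\ell_n$. By (12), $\ell_m\le\eta$ for some large $m$. Hence $\sum\lambda_n<\infty$, and (7) gives $\inf r_n>0$. This contradicts Theorem 1(iii).

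(ii) The lower bound is Theorem 1(i). For the upper bound, a minimum is at most the geometric mean, and Stirling's formula gives $(\prod_{k=1}^n\tau_k)^{1/n}\sim e^{p/2}\tau_n$.

(iii) For $1\le k\le n$, Lemma 6 gives

$$r_n\le L\operatorname{dist}(u_n,EP(f,C))\le\sqrt6\,L\operatorname{dist}(u_k,EP(f,C))\le\sqrt6\,LKr_k.$$

Minimize over $k$ and apply (ii). ∎

**Remark 2.** Theorem 1 and Theorem 2(i),(ii) also hold for $C\ne\mathbb H$, provided that $C$ contains the ball of radius $3\|u_0-z\|$ about some solution $z$. To see this, run the iteration without the constraint, so that Lemma 4 applies. If $v_1,\dots,v_{n-1}\in C$, the proof of Lemma 6 gives $\|u_n-z\|\le\sqrt6\cdot\frac{24}{23}\|u_0-z\|$. By Lemma 4(b), $v_n$ and $u_{n+1}$ lie within $\frac76\|u_n-z\|<3\|u_0-z\|$ of $z$. By induction the constraint is never active, and the proofs carry over.

**Remark 3.** Take $\varepsilon_n=1$ and $\dim\mathbb H<\infty$. Theorem 1(iv) shows that the conclusion of [5, Theorem 1] fails on every problem satisfying (S). The proof in [5] divides by the step sizes in passing from its (38) to (39) and from its (43) to (44), but these steps tend to zero. By Lemma 6, the error measure $\|u_{n+1}-u_n\|$ used in its experiments tends to zero nevertheless.

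## 4. Applications

We begin with variational inequalities. For an $L$-Lipschitz operator $F$, the bifunction $f(x,y)=\langle F(x),y-x\rangle$ satisfies $(f_2)$, $(f_4)$ and $(f_5)$, with $c_1=c_2=L/2$ and $G(x,y)=F(x)$. Strong monotonicity implies the error bound in Theorem 2(iii). We therefore obtain the following.

**Corollary 1.** *Let $C=\mathbb H$, and let $F$ be pseudomonotone and $L$-Lipschitz with a zero $z$. Assume $F(u_0)\neq0$, $\mu\le\frac12$ and $\sigma L\le\frac1{12}$.*

(i) *If $\varepsilon_n=1$, then $\inf\|F(u_n)\|\ge\frac14\min\{\|F(u_0)\|,\sigma^{-1/2}\}$ and $\limsup\|F(u_n)\|\le(\mu(1-\mu))^{-1/2}$.*

(ii) *If $F$ is strongly monotone and $\varepsilon_n=(n+1)^{-p}$ with $0<p\le1$, then $\|u_n-z\|$ has exact order $n^{-p/2}$.*

We now drop (S) and minimize a convex function $\phi$ over an arbitrary $C$. The bifunction $f(x,y)=\phi(y)-\phi(x)$ satisfies $(f_2)$ with any $c_1,c_2>0$. Without inertia the same threshold $\tau_\infty$ appears, although no smoothness is assumed.

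**Theorem 3.** *Let $\phi$ be convex and continuous on $\mathbb H$, with a minimizer on $C$, and let $\theta_n=0$. Then either $\{u_n\}$ converges weakly to a minimizer, or it converges in norm to a point $\bar u$ with $r(\bar u)\le\tau_\infty$. In particular, $\varepsilon_n\to0$ implies weak convergence to a minimizer.*

**Proof.** Let $\Phi$ equal $\phi$ on $C$ and $+\infty$ elsewhere. For $n\ge1$, Lemma 1 gives

$$h_n:=\frac{u_n-u_{n+1}}{\mu\lambda_n}\in\partial\Phi(u_{n+1}),\qquad g_n:=\frac{u_n-v_n}{\lambda_n}\in\partial\Phi(v_n).$$

Thus $\{u_n\}$ is a proximal point sequence, and we use three standard facts (cf. [14]). Its distance to each minimizer is non-increasing. Monotonicity of $\partial\Phi$ gives $\langle h_n-h_{n+1},h_{n+1}\rangle\ge0$, so $\|h_n\|$ decreases to some $s\ge0$. Finally,

$$\Phi(u_n)-\Phi(u_{n+1})\ge\mu\lambda_n\|h_n\|^2. \tag{13}$$

If $s=0$, then $\Phi(u_n)\to\min\Phi$, and Lemma 2 gives the first alternative.

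Let $s>0$. By (13), $\sum\lambda_n<\infty$, so $u_n$ converges in norm to some $\bar u$. Put $d_n=g_n-\mu h_n=(u_{n+1}-v_n)/\lambda_n$. Monotonicity gives $\langle h_n-g_n,d_n\rangle\ge0$. Hence $g_n$ lies in the ball with diameter $[\mu h_n,h_n]$, so it is bounded and $v_n\to\bar u$. The identity $(1-\mu)g_n=d_n+\mu(h_n-g_n)$ also gives $\langle g_n,d_n\rangle\ge0$.

Infinitely many $n$ satisfy $\lambda_{n+1}\le\lambda_n$ and $\lambda_{n+1}<\lambda_0$. For these, Step 3 gives

$$\mu A_n=\lambda_{n+1}(\varepsilon_n+B_n)\le\lambda_{n+1}(\varepsilon_n+A_n). \tag{14}$$

To bound $A_n$ from below we look one iterate ahead. By (13) and $g_n\in\partial\Phi(v_n)$,

$$\begin{aligned}A_n&=[\Phi(u_{n+1})-\Phi(u_{n+2})]+[\Phi(u_{n+2})-\Phi(v_n)]\\&\ge\mu\lambda_{n+1}\|h_{n+1}\|^2+\lambda_n\langle g_n,d_n\rangle-\mu\lambda_{n+1}\langle g_n,h_{n+1}\rangle.\end{aligned}$$

Since $\lambda_n\ge\lambda_{n+1}$ and $\langle g_n,d_n\rangle\ge0$, this implies

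$$\frac{A_n}{\lambda_{n+1}}\ge\mu\|h_{n+1}\|^2+\|g_n\|^2-\mu\|g_n\|\big(\|h_n\|+\|h_{n+1}\|\big).$$

Pass to a subsequence of these indices along which $\|g_n\|\to t$ and $g_n\rightharpoonup g$. By (14) and $\lambda_{n+1}\to0$,

$$\frac{\varepsilon_\infty}\mu\ge\mu s^2+t^2-2\mu st=(1-\mu)t^2+\mu(s-t)^2.$$

Thus $t\le\tau_\infty$. As $v_n\to\bar u$, we have $g\in\partial\Phi(\bar u)$, and so $r(\bar u)\le\|g\|\le t$. ∎

With inertia this guarantee is lost. The set constructed below has a corner just ahead of each iterate, which keeps $A_n$ very small and positive.

**Theorem 4.** *Let $\theta_n=\theta\in(0,\frac13)$, $0<\mu<\sigma<(1-3\theta)/(1-\theta)^2$ and $0<\lambda_0\le\sigma$. Suppose that $\inf4^n\varepsilon_n>0$. For every $M>0$ there are a compact convex set $C\subset\mathbb R^2$, a linear function $\phi$, a starting point, and constants $c_1,c_2$ admissible in Step 1, such that $u_n\to\bar u$ with $r(\bar u)\ge M$.*

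**Proof.** Choose angles $\frac\pi4=\psi_1<\psi_2<\cdots$ with limit $\psi_\infty<\frac\pi2$. Take $\psi_2$ so close to $\frac\pi2$ that

$$(1-\mu)\cos\psi_2\le\mu\sin\psi_1\sin(\psi_2-\psi_1). \tag{15}$$

Put $T_n=(\cos\psi_n,\sin\psi_n)$ and $\nu_n=(\sin\psi_n,-\cos\psi_n)$, so that $\langle T_k,\nu_n\rangle=\sin(\psi_n-\psi_k)$. Let $K=M/\cos\psi_\infty$, $b=(K,0)$ and $\phi(x)=-\langle b,x\rangle$. Then $\operatorname{prox}_{\lambda f(x,\cdot)}(\rho)=P_C(\rho+\lambda b)$. Take $c_1=c_2$ small enough that Step 1 holds and $16c_1\sigma^2K^2<\inf4^n\varepsilon_n$.

We define the iterates first and $C$ afterwards, always computing $\lambda_{n+1}$ by Step 3. Let $u_0=v_0=0$ and $u_1=\mu\lambda_0\langle b,T_1\rangle T_1$. For $n\ge1$ define $x_n$, $y_n$, $u_{n+1}$ and $v_n$ by

$$\rho_n+\mu\lambda_nb=v_{n-1}+x_nT_n+y_n\nu_n,\qquad u_{n+1}=v_{n-1}+x_nT_n,\qquad v_n=u_{n+1}+t_nT_n,$$

where $t_n>0$ remains to be chosen. We maintain the inequalities

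$$0<x_n\le2^{2-n}\sigma K,\quad\|w_{n+1}\|\le2^{2-n}\sigma K,\quad(1-\mu)\lambda_nK\cos\psi_{n+1}\le y_n\sin(\psi_{n+1}-\psi_n), \tag{16}$$

and the property that $w_{n+1}$ is a non-zero non-negative combination of $T_1,\dots,T_n$. For $n=1$ these follow from (15), because

$$x_1=(1+\theta)\|u_1\|+\mu\lambda_1K\cos\psi_1,\qquad y_1=\mu\lambda_1K\sin\psi_1.$$

Suppose they hold for $n$, and let $t_n\downarrow0$. Then $A_n=Kt_n\cos\psi_n\downarrow0$, while $B_n+\varepsilon_n\to\varepsilon_n-c_1x_n^2>0$. Hence $\lambda_{n+1}\to0$, and

$$x_{n+1}\to\theta\langle w_{n+1},T_{n+1}\rangle\in\big(0,\tfrac13\|w_{n+1}\|\big],\qquad y_{n+1}\to\theta\langle w_{n+1},\nu_{n+1}\rangle>0.$$

Also $w_{n+2}=t_nT_n+x_{n+1}T_{n+1}$. So the requirements hold for $n+1$ whenever $t_n$ is small enough. Fix such a $t_n\le\min\{2^{-n},(1-\mu)\lambda_nK\cos\psi_n\}$.

The points $v_n=v_{n-1}+(x_n+t_n)T_n$ converge to some $\bar u$, and so do the $u_n$. Let $C$ be the convex hull of all $v_n$, $\bar u$ and $\bar u+T_\infty$. Since the angles increase, $\nu_n$ is an outward normal of $C$ along the edge $[v_{n-1},v_n]$. Thus $u_{n+1}=P_C(\rho_n+\mu\lambda_nb)$ for all $n\ge0$. For $n\ge1$, the vector

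$$\xi_n=\rho_n+\lambda_nb-v_n=y_n\nu_n+(1-\mu)\lambda_nb-t_nT_n$$

satisfies $\langle\xi_n,T_n\rangle\ge0\ge\langle\xi_n,T_{n+1}\rangle$, by the choice of $t_n$ and (16). It is therefore a non-negative combination of $\nu_n$ and $\nu_{n+1}$, and so $v_n=P_C(\rho_n+\lambda_nb)$.

The constructed points are thus the iterates of Algorithm 1. As $T_\infty$ is a feasible direction at $\bar u$, we have $r(\bar u)\ge\langle b,T_\infty\rangle=M$. ∎

## 5. Illustrative Examples

The following examples are established analytically.

**Example 1.** Let $C=\mathbb R$, $f(x,y)=x(y-x)$, $c_1=c_2=\frac12$, $\theta_n=\frac15$, $\sigma=\lambda_0=\frac1{12}$, $\mu=\frac1{13}$ and $\varepsilon_n=1$. All hypotheses of [5, Theorem 1] hold, and the unique solution is $0$. If $u_0=1$, Theorem 1(i) gives $|u_n|\ge\frac14$ for all $n$.

The other two examples use $F(x)=iax$ on $\mathbb C\cong\mathbb R^2$, the operator of a bilinear game, with $a>0$, $\theta_n=0$, $\mu\le\frac12$ and $\sigma a\le\frac1{12}$. Here $\ell_n=\max\{\lambda_{n-1},\lambda_n\}$ and $|u_1|\ge|u_0|$. Since $\langle u_n,F(v_n)\rangle=\langle u_n,F(v_n-u_n)\rangle$, Lemma 4(b) gives

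$$|u_{n+1}|^2\ge(1-2a^2\lambda_n\ell_n)|u_n|^2\qquad(n\ge1). \tag{17}$$

**Example 2** (the original method can circle forever). Take $a=L$, $c_1=c_2=L/2$, $\varepsilon_n=1$, $\mu=\frac12$, $\sigma=\frac34$, $\lambda_0=\frac1{16}$ and $|u_0|=4/L$. Then $\tau_n=2$. We show that, for sufficiently small $L$, the set of cluster points of $\{u_n\}$ is the whole circle $|x|=2/L$. The constants in $O(\cdot)$ are absolute.

We have $A_0=-\frac12$ and $B_0=-\frac12+O(L)$, so $\lambda_1=\lambda_0$. Also $4\le R_1\le5$, and (10) gives $R_n\le5$ for all $n\ge1$. We prove by induction that

$$R_n\ge1+\lambda_n. \tag{18}$$

Assume (18) up to $n$. By (8), $\ell_n\le16\lambda_n$. Lemma 4 then gives $\alpha_n=O(L\lambda_n)$ and

$$A_n-B_n=\langle F(v_n)-F(v_{n-1}),u_{n+1}-v_n\rangle+\tfrac L2\big(|v_n-v_{n-1}|^2+|u_{n+1}-v_n|^2\big)=O(L\lambda_n^2r_n^2).$$

Hence $(1+B_n)/(\mu A_n)=1/(R_n\lambda_n)+2+O(L)$. For small $L$ this exceeds $1/\sigma$, and therefore

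$$\frac1{R_n\lambda_n}+\frac32\le\frac1{\lambda_{n+1}}\le\frac1{\lambda_n}+3. \tag{19}$$

For small $L$, (17) also gives $R_{n+1}\ge R_n-\lambda_n^2/3$. Thus

$$\frac{R_{n+1}-1}{\lambda_{n+1}}\ge\Big(R_n-1-\frac{\lambda_n^2}3\Big)\Big(\frac1{R_n\lambda_n}+\frac32\Big)\ge\Big(1-\frac{\lambda_n}3\Big)\Big(1+\frac{\lambda_n}2\Big)\ge1.$$

In the second step we used that the product increases with $R_n$, and substituted $R_n=1+\lambda_n$. This proves (18).

By (18) and Theorem 1(ii), $r_n\to2$. In particular, the bound in Theorem 1(ii) is attained. By (19), $\sum\lambda_n=\infty$. Since $\ell_n\to0$, we have $u_{n+1}/u_n=1-\frac i2L\lambda_n(1+o(1))$. The argument of $u_n$ therefore tends to $-\infty$ with increments tending to zero, which proves the claim.

**Example 3** (the range $p\le1$ is sharp). We use slow rotations, as in the lower bounds of [9]. On the complex space $\ell^2$, viewed as a real Hilbert space, let $F(x)_j=i2^{-j}x_j$ and $(u_0)_j=1/j$ for $j\ge1$. Take $L=1$, $\theta_n=0$ and $\sigma\le\frac1{12}$.

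Lemma 4 allows arbitrary steps, so (17) applies to each coordinate. Given $n\ge2$, let $j$ be the least integer with $4^j\ge n$. Then $|(u_k)_j|^2\ge1/(2j^2)$ for all $k\le n$. Hence, for an absolute constant $c>0$ and any choice of $\varepsilon_n$,

$$\min_{k\le n}r_k^2\ge\frac{4^{-j}}{2j^2}\ge\frac c{n\log^2n}.$$

The upper bound in Theorem 2(ii) therefore fails for every $p>1$.

## 6. Conclusions

Under (S), the number added to the denominator of (3) is a tolerance. A constant value keeps the residual bounded away from zero. A value $(n+1)^{-p}$ with $0<p\le1$ forces the best residual to have order $n^{-p/2}$, however well conditioned the problem is. For constrained convex minimization, letting the value tend to zero repairs the method without inertia. With constant positive inertia, no sequence satisfying $\inf4^n\varepsilon_n>0$ repairs it on all such problems.

We have not treated smooth problems with $\mu>\frac12$ or $\sigma L>\frac1{12}$, nor general bifunctions with active constraints. We also leave open whether Theorem 2(iii) holds for $r_n$ when the error bound is replaced by monotonicity.
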